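\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Uniform Concentration of Stable Predictors and Their Conformal Bands: A Sharp Fat-Shattering Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pournaderi and Xiang obtain training-conditional coverage for conformal prediction by showing that a uniformly stable predictor is close to a fixed function at all inputs at once. Their argument needs a finite-dimensional, bi-Lipschitz parametrization. We ask how rich a model can be before stability stops implying this kind of concentration. Our answer is in terms of the fat-shattering dimension and uses no parametrization, convexity or compactness. For every bound $d(\gamma)$ on that dimension, we determine the worst-case sup-norm fluctuation within a factor $O(\log\log n)$, and within a constant for the standard choices of $d$. At stability $1/n$, it vanishes if and only if $\liminf_{\gamma\to0}\gamma^2d(\gamma)=0$. For $d(\gamma)=\gamma^{-\rho}$ with $\rho<2$, its exact order is $n^{-(2-\rho)/4}$. The same quantities govern how much the coverage of jackknife+ and full-conformal regions at the worst test point can depend on the training set.
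\end{abstract}

\section{Introduction and Problem Formulation}

Conformal methods turn a regression algorithm into a prediction region $\hat C_\alpha(x)$ whose coverage is guaranteed on average over the training data and the test point~\cite{vovk2005,barber2021}. Let $\Dc_n=(Z_1,\dots,Z_n)$ consist of i.i.d.\ pairs $Z_i=(X_i,Y_i)\in\Xc\times\Yc$ with $\Yc\subseteq\Real$, and let $(X,Y)$ be an independent test pair. A user who trains only once is exposed to the error rate
\[
P_e(\Dc_n):=\P\big(Y\notin\hat C_\alpha(X)\mid\Dc_n\big).
\]
For full-conformal and jackknife+ regions, this rate can be far above $\alpha$ with constant probability~\cite{bian2023}. Stability of the algorithm prevents this, given a density condition or a slight inflation of the region~\cite{liang2023,amann2023,px2024}.

The proof of Pournaderi and Xiang~\cite{px2024} passes through a stronger statement than its conclusion. Suppose that replacing one training point moves the fitted function $\hat\mu_{\Dc_n}$ by at most $c$ in the sup norm. Suppose also that the model $\beta\mapsto\mu_\beta$ is bi-Lipschitz from $(\Real^p,\|\cdot\|_\infty)$ into $L^\infty(\Xc)$, with constants $\kappa_1\le\kappa_2$. They show that, with probability at least $1-\eps$,
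\begin{equation}\label{eq:px}
\|\hat\mu_{\Dc_n}-\mu_{\bar\beta}\|_\infty\le \frac{\kappa_2}{\kappa_1}\,c\,\sqrt{\frac n2\log\frac{2p}{\eps}}
\end{equation}
for a deterministic $\bar\beta$. The whole prediction band is then nearly deterministic. So is the function
\[
P_e(\Dc_n,x):=\P\big(Y\notin\hat C_\alpha(x)\mid\Dc_n,\,X=x\big),
\]
which is the error rate at a test point $x$ that may be rare, or chosen after the fit has been seen. No useful distribution-free method keeps this rate below $\alpha$ at every $x$~\cite{vovk2012,limits2021}. A bound like \eqref{eq:px} says something different: at no $x$ is the rate made much worse by an unlucky training sample.

Stability alone gives concentration at each fixed $x$, but not at all $x$ together. The hypothesis used in \eqref{eq:px} to bridge this gap is restrictive. It excludes nonparametric models, and it fails for neural networks, where permuting hidden units forces $\kappa_1=0$. We therefore ask:

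\smallskip
\emph{How rich can a model be, if every uniformly stable algorithm with outputs in it is to concentrate in the sup norm?}
\smallskip

We measure richness by the fat-shattering dimension, and we prove nearly matching upper and lower bounds for every growth rate of that dimension. Learnability of the model turns out to be insufficient. For $c\asymp1/n$, the dividing line is dimension $\gamma^{-2}$ at scale $\gamma$.

\section{Background and Related Work}

\subsection{Jackknife+, CV+ and Full-Conformal}
Let $T$ be a deterministic symmetric algorithm and put $\hat\mu_{\Dc_n}=T(\Dc_n)$. Write $\hat q_\alpha(a_i)$ for the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $a_1,\dots,a_n$, or $\infty$ if that rank exceeds $n$. Let $\hat\mu^{-i}$ be fitted without $Z_i$, and let $R_i=|Y_i-\hat\mu^{-i}(X_i)|$. The jackknife+ interval~\cite{barber2021} is
\[
\Big[-\hat q_\alpha\big(R_i-\hat\mu^{-i}(x)\big),\ \hat q_\alpha\big(R_i+\hat\mu^{-i}(x)\big)\Big].
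\]
CV+ uses $K\ge2$ folds of size $m=n/K$. It has the same formula, with $\hat\mu^{-i}$ fitted without the fold containing $i$. With $\hat\mu^{x,y}=T(\Dc_n,(x,y))$, the full-conformal region is
\[
\Big\{y:|y-\hat\mu^{x,y}(x)|\le\hat q_\alpha\big(|Y_i-\hat\mu^{x,y}(X_i)|\big)\Big\}.
\]
All regions are understood as subsets of $\Yc$.

The bounds in \cite{liang2023,amann2023} and the high-dimensional analysis in \cite{gibbs2025} concern the average $P_e(\Dc_n)$. The extension of \cite{px2024} to a fixed covariate shift~\cite{px2024shift} keeps the bi-Lipschitz hypothesis. Lei \emph{et al.}~\cite{lei2018} compare conformal bands with oracle bands. They take sup-norm concentration of the fit as a hypothesis, called sampling stability (their Assumption~A2). Our results say when it follows from stability under the change of one point.

\subsection{Concentration of Stable Predictors}
The outputs of a stable algorithm are known to concentrate in Hilbert spaces and in smooth normed spaces~\cite{pinelis1994,liu2017}; see \cite{nguyen2026} for recent Hilbert-space bounds. Ivanisvili, van Handel and Volberg~\cite{ivv2020} proved that Rademacher type is the right condition on a normed space, and Eskenazis~\cite{eskenazis2023} extended their inequality to biased cubes. These results apply to the linear span of a model. For a nonlinear model in the sup norm, that span often has no nontrivial type. Bourgain, Milman and Wolfson~\cite{bmw1986} relate nonlinear type to the absence of Hamming cubes in a metric space, a condition that is not phrased through statistical complexity. Maurer and Pontil~\cite{maurer2019} prove uniform concentration for nonlinear statistics under additional control of second differences, which stability does not provide.

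\subsection{Fat-Shattering Dimension}
A class $\Mc\subseteq\Real^\Xc$ \emph{$\gamma$-shatters} $x_1,\dots,x_k$ if there are $\theta_1,\dots,\theta_k$ such that, for each $\sigma\in\{\pm1\}^k$, some $f\in\Mc$ has
\[
\sigma_j\big(f(x_j)-\theta_j\big)\ge\gamma\quad\text{for all }j.
\]
The largest such $k$ is $\fat_\gamma(\Mc)$. It is at most the pseudo-dimension of $\Mc$, and its finiteness at all scales characterizes agnostic learnability of bounded classes~\cite{ab1999}.

Our upper bound resembles the integral of $\sqrt{\fat_\gamma}$ in the work of Mendelson and Vershynin~\cite{mv2003}. Their supremum runs over $f\in\Mc$ and their process is linear. Ours runs over $x\in\Xc$, and the dependence on the sample is arbitrary apart from stability. In particular, we assume nothing directly about the complexity of the family of statistics $\{\Dc_n\mapsto\hat\mu_{\Dc_n}(x)\}_{x\in\Xc}$. That family is dual to the model, and its dimension can be exponentially larger~\cite{assouad1983}.

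\section{Concentration and Coverage Guarantees}
Put $\bar\mu_n(x)=\E\hat\mu_{\Dc_n}(x)$. To avoid questions of measurability, we assume that the suprema over $\Xc$ below can be computed on a fixed countable subset. Constants are not optimized.

\smallskip
\begin{assumption}[Uniform stability~\cite{bousquet2002,px2024}]\label{as:stab}
For some $c>0$, deleting one point from any sample of size $n$ or $n+1$ changes the output of $T$ by at most $c/2$ in the sup norm.
\end{assumption}
\smallskip

Replacing one point therefore changes the output by at most~$c$. Call a nonincreasing function $d:(0,\infty)\to[1,\infty]$ a \emph{profile}.

\smallskip
\begin{assumption}[Model complexity]\label{as:fat}
The outputs of $T$ lie in a class $\Mc$ with $\fat_\gamma(\Mc)\le d(\gamma)$ for all $\gamma>0$, where $d$ is a profile.
\end{assumption}
\smallskip

The profile enters through the nondecreasing function
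\[
\omega(t):=\inf_{\gamma\ge t}\gamma\sqrt{d(\gamma)}\ \ge t
\]
and the nonincreasing sequence
\[
w_j:=\min\Big\{cn2^{-j},\ \omega\big(c\sqrt{n2^{-j}}\big)\Big\},\qquad j\ge0.
\]
Our upper and lower bounds are the strong and weak $\ell_1$ norms of this sequence,
\[
\Psi:=\sum_{j\ge0}w_j,\qquad \Lambda:=\max_{j\ge0}\,(j+1)w_j.
\]
They satisfy
\begin{equation}\label{eq:gap}
c\sqrt n\le w_0\le\Lambda\le\Psi\le\big(2+\log\log_2(4n)\big)\Lambda.
\end{equation}
For the last inequality, use $w_j\le\Lambda/(j+1)$ when $j\le\lceil\log_2n\rceil$. The remaining terms sum to at most $c\le\Lambda$.

Let $\Dc_n'=(Z_1',\dots,Z_n')$ be an independent copy of $\Dc_n$.

\smallskip
\begin{theorem}[Concentration]\label{th:conc}
Under Assumptions~\ref{as:stab} and~\ref{as:fat},
\[
\E\|\hat\mu_{\Dc_n}-\bar\mu_n\|_\infty\le\big(\E\|\hat\mu_{\Dc_n}-\hat\mu_{\Dc_n'}\|_\infty^2\big)^{1/2}\le96\,\Psi.
\]
\end{theorem}
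\smallskip

The model need not have a finite cover in the sup norm, so a union bound is not available. The proof instead resamples the data gradually. Suppose that a small increase in the resampled fraction shifts the expected prediction at some input. We generate many samples, each with such an input of its own. A majority vote then produces one more sample that is slightly closer to any prescribed subset of them than to the others. The predictors fitted to these votes shatter many of the inputs, which Assumption~\ref{as:fat} forbids.

The same proof works when stability holds only on average. Let $\Dc_n^{(i)}$ be $\Dc_n$ with $Z_i$ replaced by $Z_i'$.

\smallskip
\begin{theorem}[Average stability]\label{th:avg}
Suppose that Assumption~\ref{as:fat} holds and that, for some $V>0$,
\[
\E\sup_{x}\sum_{i=1}^n\big(\hat\mu_{\Dc_n}(x)-\hat\mu_{\Dc_n^{(i)}}(x)\big)^2\le V^2.
\]
Then
\[
\big(\E\|\hat\mu_{\Dc_n}-\hat\mu_{\Dc_n'}\|_\infty^2\big)^{1/2}\le136\sum_{j\ge0}\omega\big(2^{-j/2}V\big).
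\]
\end{theorem}
\smallskip

Neither theorem uses the symmetry of $T$ or the equality of the laws of the $Z_i$. From Assumption~\ref{as:stab}, Theorem~\ref{th:conc} uses only the replacement bound at size $n$.

We turn to coverage. Let $G$ be the distribution function of $|Y-\bar\mu_n(X)|$, and let $Q(a)=\inf\{z\in\Real:G(z)\ge a\}\in[-\infty,\infty]$. Define
\begin{align*}
B(x,z)&:=\{y\in\Yc:|y-\bar\mu_n(x)|\le z\},\\
\pi_a(x)&:=\P\big(Y\notin B(x,Q(1-a))\mid X=x\big).
\end{align*}
Thus $\pi_a(x)$ is the error rate at $x$ of a deterministic band of level $1-a$.

\smallskip
\begin{assumption}[Conditional density]\label{as:dens}
For every $x$, the law of $Y$ given $X=x$ has a density bounded by $L$.
\end{assumption}

\smallskip
\begin{theorem}[Jackknife+ and full-conformal]\label{th:cov}
Let Assumptions~\ref{as:stab} and~\ref{as:fat} hold. For $\eps,\delta\in(0,1)$ put
\[
r=97\,\Psi+c\sqrt{\frac n2\log\frac1\eps},\qquad \eta=\sqrt{\frac{\log(2/\delta)}{2n}}+\frac2n.
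\]
With probability at least $1-\eps-\delta$, both regions satisfy
\begin{align*}
\hat C_\alpha(x)&\supseteq B\big(x,Q(1-\alpha-\eta)-2r\big),\\
\hat C_\alpha(x)&\subseteq B\big(x,Q(1-\alpha+\eta)+2r\big)
\end{align*}
for all $x\in\Xc$ and $\alpha\in(0,1)$. If Assumption~\ref{as:dens} also holds, then on the same event
\[
\pi_{\alpha-\eta}(x)-4Lr\le P_e(\Dc_n,x)\le\pi_{\alpha+\eta}(x)+4Lr.
\]
\end{theorem}
\smallskip

Since one event serves all $x$, the last bound can be integrated against any law of the test covariate, even one that depends on $\Dc_n$. If the conditional law of $|Y-\bar\mu_n(x)|$ is the same at every $x$, it gives
\[
\sup_x|P_e(\Dc_n,x)-\alpha|\le\eta+4Lr.
\]
The CV+ bound in \cite{px2024} grows linearly with the fold size $m$. The following one has no such factor.

\smallskip
\begin{corollary}[CV+]\label{cor:cv}
Let Assumption~\ref{as:stab} hold for samples of size $n-m$. Then Theorem~\ref{th:cov} holds for CV+, with $\bar\mu_{n-m}$ in place of $\bar\mu_n$ and
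\[
r=192\,\Psi+2c\sqrt{n\log(2/\eps)}.
\]
\end{corollary}
\smallskip

By \eqref{eq:gap}, the next result shows that Theorem~\ref{th:conc} is optimal within a factor $O(\log\log n)$ for every profile. It also shows that the fluctuation causes real undercoverage.

\smallskip
\begin{theorem}[Lower bounds]\label{th:low}
Fix $n\ge1$, $c>0$ and a profile $d$.

(a) There are a finite $\Xc$, a distribution with $X$ uniform on $\Xc$, and a symmetric algorithm satisfying Assumptions~\ref{as:stab} and~\ref{as:fat}, for which
\[
\E\|\hat\mu_{\Dc_n}-\bar\mu_n\|_\infty\ge\Lambda/400.
\]

(b) Suppose that $\nu:=4/\sqrt n+14c\sqrt n\le\alpha<1$. There is an example satisfying Assumptions~\ref{as:stab}--\ref{as:dens}, with $X$ uniform on a finite set, $L=1$, and $\pi_a(x)=a$ for all $x$ and $a\in(0,1)$, in which both jackknife+ and full-conformal have
\[
\P\Big(\max_xP_e(\Dc_n,x)\ge\min\Big\{1,\ \alpha+\frac{\Lambda}{400}-\nu\Big\}\Big)\ge\frac34.
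\]
\end{theorem}
\smallskip

Let $\mathcal E_n$ be the supremum of $\E\|\hat\mu_{\Dc_n}-\bar\mu_n\|_\infty$ over all input spaces, distributions and algorithms satisfying Assumptions~\ref{as:stab} and~\ref{as:fat}. Theorems~\ref{th:conc} and~\ref{th:low} give $\Lambda/400\le\mathcal E_n\le96\Psi$.

\smallskip
\begin{corollary}[Threshold]\label{cor:thr}
Fix a profile $d$ and $c_0>0$, and let $c=c_0/n$. Then
\[
\mathcal E_n\to0\quad\Longleftrightarrow\quad\liminf_{\gamma\to0}\gamma^2d(\gamma)=0.
\]
\end{corollary}

\smallskip
\begin{remark}
Sharpness refers to the worst model with a given profile. A particular model can do better. For linear predictors on a Euclidean ball the sup norm is Euclidean, and \cite{pinelis1994} gives order $c\sqrt n$ in every dimension. The bi-Lipschitz hypothesis of \cite{px2024} neither implies nor follows from a finite profile. Finally, the lower bound on coverage concerns the worst test point. The average $P_e(\Dc_n)$ can be controlled with no condition on the model~\cite{liang2023}.
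\end{remark}

\section{Bounds for Particular Models}
In each of the following cases $\Psi\asymp\Lambda$, so the order of $\mathcal E_n$ is determined exactly.

\subsection{Nonparametric Models}
Let $d(\gamma)=\max\{1,\gamma^{-\rho}\}$ and $c\sqrt n\le1$. For $0<\rho<2$ and $t\le1$ we have $\omega(t)=t^{1-\rho/2}$, so $w_j\le2^{-j(2-\rho)/4}w_0$. For $\rho\ge2$ and $t\le1$ we have $\omega(t)=1$. With $c\asymp1/n$, this gives
\[
\mathcal E_n\asymp\begin{cases}n^{-(2-\rho)/4},&0<\rho<2,\\ 1,&\rho\ge2,\end{cases}
\]
with constants depending on $\rho$. By contrast, the fluctuation at each fixed $x$ is $O(n^{-1/2})$ for every $\rho$. The terms $\eta$ and $\nu$ are also $O(n^{-1/2})$. Hence Theorems~\ref{th:cov} and~\ref{th:low}(b) show that the displayed rate is the worst-case order of the coverage lost at the worst test point.

For instance, the functions on $\Real$ of total variation at most one have $\fat_\gamma\le1+\lfloor1/(2\gamma)\rfloor$~\cite{ab1999}, so the upper bound applies with $\rho=1$. This class has infinite pseudo-dimension and is not totally bounded in the sup norm.

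\subsection{Models Controlled at One Scale}
Suppose we know only that $\fat_\gamma(\Mc)\le d_0$ at a single scale $\gamma\ge c\sqrt n$, where $d_0\ge1$. Then $w_j=\min\{cn2^{-j},\gamma\sqrt{d_0}\}$, and
\[
\mathcal E_n\asymp\gamma\sqrt{d_0}\,\log\Big(1+\frac{cn}{\gamma\sqrt{d_0}}\Big).
\]
The logarithm is needed even when $d_0=1$.

\subsection{Parametric Models}
If the pseudo-dimension is at most $d_0$, with $1\le d_0\le n$, we can take $\omega(t)=t\sqrt{d_0}$. Then
\[
c\sqrt{nd_0}\le\Lambda\le\Psi\le3.5\,c\sqrt{nd_0}.
\]
ReLU networks with $p$ weights and $\ell$ layers have $d_0=O(p\ell\log p)$~\cite{bhlm2019}. So any training algorithm for them with $c=O(1/n)$ satisfies Theorem~\ref{th:cov} with
\[
r=O\bigg(\sqrt{\frac{p\ell\log p+\log(1/\eps)}{n}}\bigg),
\]
with no bound on the weights or the inputs. Here \eqref{eq:px} gives nothing. Taking the $Z_i$ to be fair signs in Theorem~\ref{th:avg} also shows that every class of pseudo-dimension $d_0$ has Enflo type~2 in the sup metric, with constant $O(\sqrt{d_0})$, whatever the type of its span.

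\section{Conclusion}
Uniform stability of order $1/n$ makes a predictor, and the conformal band built from it, nearly deterministic at all inputs when the fat-shattering dimension of the model is $o(\gamma^{-2})$ along some sequence of scales. No weaker bound on that dimension suffices. We have found the exact rate for power-law, single-scale and parametric profiles. For general profiles our bounds can differ by a factor of order $\log\log n$, and we have not closed this gap.

\newpage
\appendices
\onecolumn

\section{Proof for Concentration}
Restricting the functions to a subset of $\Xc$ preserves all hypotheses of Theorems~\ref{th:conc} and~\ref{th:avg}. By monotone convergence, we may therefore take all suprema in this appendix over a finite set of inputs.

We first work with a map $F:\{\pm1\}^n\to\Mc$, and write $F_x(s)$ for the value of $F(s)$ at $x$. Let $\nabla_iF(s)=F(s)-F(s^{\oplus i})$, where $s^{\oplus i}$ is $s$ with its $i$th sign flipped. For $S$ uniform on $\{\pm1\}^n$, put
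\[
\|F\|_*:=\big(\E\|F(S)\|_\infty^2\big)^{1/2},\qquad v(F):=\Big(\E\max_x\sum_{i=1}^n\big(\nabla_iF_x(S)\big)^2\Big)^{1/2}.
\]
For $u\in[0,1]$, let $N_uF(s)$ be the expectation of $F$ at the point obtained by flipping each sign of $s$ independently with probability $u/2$. Then $N_0F=F$ and $N_1F=\E F(S)$. Interpolating along these operators is standard, and is also the starting point of \cite{ivv2020}. Lemma~\ref{lem:step} takes the place of the type inequality used there.

We use three facts. First, $v$ is a seminorm that is invariant under translations of the cube, and $N_uF$ is an average of translates of $F$. Hence
\begin{equation}\label{eq:contr}
v(N_uF)\le v(F).
\end{equation}
Second, if $W$ has independent coordinates with $\P(W_i=1)=p_i$, the Efron--Stein inequality~\cite{blm2013} gives, for real-valued $f$,
\begin{equation}\label{eq:es}
\Var f(W)\le\sum_ip_i(1-p_i)\,\E\big(\nabla_if(W)\big)^2.
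\end{equation}
Third, independent fair signs satisfy $\E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$~\cite{szarek1976}.

\smallskip
\begin{lemma}\label{lem:pattern}
Let $d\ge1$ be an integer with $\fat_\gamma(\Mc)\le d$, and let $k=32d$. Fix inputs $x_1,\dots,x_k$, not necessarily distinct, and reals $\theta_1,\dots,\theta_k$. Define
\[
\err(\sigma):=\min_{f\in\Mc}\#\big\{j:\sigma_j(f(x_j)-\theta_j)<\gamma\big\}.
\]
If $\sigma$ is uniform on $\{\pm1\}^k$, then $\E\err(\sigma)\ge k/9$.
\end{lemma}
\begin{IEEEproof}
For a set $J$ of $28d$ indices, consider the patterns in $\{\pm1\}^J$ that some $f\in\Mc$ matches with margin $\gamma$ at every $j\in J$. This family has VC dimension at most $d$. Indeed, two indices with the same input cannot admit both $(+,-)$ and $(-,+)$, so a shattered set of indices gives a $\gamma$-shattered set of distinct inputs. By the Sauer--Shelah lemma~\cite{ab1999}, the family has at most $(28e)^d$ members.

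If $\err(\sigma)\le4d$, then $\sigma$ is matched on some such $J$. Therefore
\[
\P\big(\err(\sigma)\le k/8\big)\le\binom{32d}{4d}(28e)^d\,2^{-28d}\le\big((8e)^4\cdot28e\cdot2^{-28}\big)^d\le\frac19,
\]
and $\E\err(\sigma)\ge(8/9)(k/8)$.
\end{IEEEproof}

\smallskip
\begin{lemma}\label{lem:step}
Let $d\ge1$ be an integer with $\fat_\gamma(\Mc)\le d$. If $0<u'<u\le1$ and $\log(u/u')\le1/(4\sqrt d)$, then
\[
\|N_{u'}F-N_uF\|_*\le2\gamma+10\sqrt u\;v(F).
\]
\end{lemma}
\begin{IEEEproof}
Put $k=32d$, $q=(u+u')/2$ and $\beta=(u-u')/(u+u')$. Let $\beta_k=\E|\sigma_1+\dots+\sigma_k|/k$. Then
\[
\beta=\tanh\Big(\tfrac12\log\frac u{u'}\Big)\le\frac1{8\sqrt d}=\frac1{\sqrt{2k}}\le\beta_k.
\]

\emph{Step 1: the coupling.} Draw independently a uniform $\zeta\in\{\pm1\}^n$, a uniform $\sigma\in\{\pm1\}^k$, and a set $I$ that contains each $i\le n$ independently with probability $q$. Define $S^1,\dots,S^k,W\in\{\pm1\}^n$ coordinate by coordinate, using fresh randomness for each coordinate.
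\begin{itemize}
\item For $i\notin I$, set $S^1_i=\dots=S^k_i=W_i=\zeta_i$.
\item For $i\in I$, let $S_i^1,\dots,S_i^k$ be independent fair signs. Then let $W_i$ be a sign with conditional mean $(\beta/\beta_k)\sign(\sum_j\sigma_jS_i^j)$, where $\sign(0)=0$.
\end{itemize}
Fix $j$ and condition on $\sigma$ only. The pairs $(S_i^j,W_i)$, $i\le n$, are i.i.d., and their law is unchanged when both signs are reversed. By symmetry among the $k$ votes,
\[
\E[S_i^jW_i\mid\sigma]=1-q+q\beta\sigma_j=\begin{cases}1-u',&\sigma_j=1,\\1-u,&\sigma_j=-1.\end{cases}
\]
So $S^j$ and $W$ are each uniform. Given $(\sigma,S^j)$, the vector $W$ arises from $S^j$ by independent flips, with probability $u'/2$ if $\sigma_j=1$ and $u/2$ if $\sigma_j=-1$.

\emph{Step 2: the inputs to be shattered.} Let
\[
H=\tfrac12(N_{u'}F-N_uF),\qquad M=\tfrac12(N_{u'}F+N_uF),\qquad g(s)=\|H(s)\|_\infty.
\]
For each $s$, fix an input $x(s)$ and a sign $\tau(s)$ with $H_{x(s)}(s)=\tau(s)g(s)$. Put $x_j=x(S^j)$, $\tau_j=\tau(S^j)$ and $\theta_j=M_{x_j}(S^j)$. By Step~1,
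\begin{equation}\label{eq:signal}
F_{x_j}(W)=\theta_j+\sigma_j\tau_j\,g(S^j)+\xi_j,\qquad\E[\xi_j\mid\sigma,S^j]=0.
\end{equation}
Given $(\sigma,S^j)$, the input $x_j$ is fixed, so \eqref{eq:es} applies to $F_{x_j}$. Bounding the resulting sum by its maximum over $x$, and using that $W$ is uniform, we get
\begin{equation}\label{eq:xi}
\E\xi_j^2\le\frac u2\,\E\max_x\sum_i\big(\nabla_iF_x(W)\big)^2=\frac u2\,v(F)^2.
\end{equation}

\emph{Step 3: the dimension bound.} Let $\Gc$ be the $\sigma$-field generated by $(I,\zeta)$. Given $\Gc$ and $S^1,\dots,S^k$, the $x_j$ and $\theta_j$ are fixed and the pattern $(\sigma_j\tau_j)_j$ is uniform. Since $F(W)\in\Mc$, Lemma~\ref{lem:pattern} shows that the conditional expectation of
\[
\#\big\{j:\sigma_j\tau_j(F_{x_j}(W)-\theta_j)<\gamma\big\}
\]
is at least $k/9$. By \eqref{eq:signal}, each index counted here has $g(S^j)<\gamma+|\xi_j|$. The construction is symmetric in $j$ given $\Gc$, so
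\[
\P\big(g(S^1)<\gamma+|\xi_1|\ \big|\ \Gc\big)\ge\frac19.
\]
Let $\bar g=\E[g(S^1)\mid\Gc]$. On the event just displayed, $(\bar g-\gamma)_+\le|\xi_1|+|g(S^1)-\bar g|$. As $\bar g$ is $\Gc$-measurable,
\[
(\bar g-\gamma)_+^2\le9\,\E\big[\big(|\xi_1|+|g(S^1)-\bar g|\big)^2\ \big|\ \Gc\big].
\]
Taking expectations and using the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:g}
\|g(S^1)\|_{L^2}\le\gamma+3\|\xi_1\|_{L^2}+4\|g(S^1)-\bar g\|_{L^2}.
\end{equation}

\emph{Step 4: the conditional variance.} Apply \eqref{eq:es} given $\Gc$, and note that $S^1$ is uniform and independent of $I$. This gives
\[
\E\big(g(S^1)-\bar g\big)^2\le\frac14\,\E\sum_{i\in I}\big(\nabla_ig(S^1)\big)^2=\frac q4\sum_{i=1}^n\E\big(\nabla_ig(S)\big)^2=\frac q2\,\E\sum_{i=1}^n\big(\nabla_ig(S)\big)_+^2,
\]
where the last equality uses $\nabla_ig(s^{\oplus i})=-\nabla_ig(s)$. For $x=x(s)$ we have $g(s)=|H_x(s)|$ and $g(s^{\oplus i})\ge|H_x(s^{\oplus i})|$. Hence $(\nabla_ig(s))_+\le|\nabla_iH_x(s)|$, with the same $x$ for all $i$. By \eqref{eq:contr},
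\[
\E\big(g(S^1)-\bar g\big)^2\le\frac q2\,v(H)^2\le\frac u2\,v(F)^2.
\]
Together with \eqref{eq:xi} and \eqref{eq:g}, this yields
\[
\|N_{u'}F-N_uF\|_*=2\|g(S^1)\|_{L^2}\le2\gamma+14\sqrt{u/2}\;v(F)\le2\gamma+10\sqrt u\;v(F).
\]
\end{IEEEproof}

\smallskip
\begin{lemma}\label{lem:dyadic}
Under Assumption~\ref{as:fat}, for every $u\in(0,1]$ and every positive $v\ge v(F)$,
\[
\|N_{u/2}F-N_uF\|_*\le48\,\omega(v\sqrt u).
\]
\end{lemma}
\begin{IEEEproof}
Take $\gamma\ge v\sqrt u$ with $d(\gamma)<\infty$; if there is none, the right side is infinite. Let $d=\lfloor d(\gamma)\rfloor$. Divide $[u/2,u]$ geometrically into $\lceil4\sqrt d\log2\rceil\le4\sqrt d$ intervals. By Lemma~\ref{lem:step}, each contributes at most $12\gamma$. The total is at most $48\gamma\sqrt{d(\gamma)}$, and we take the infimum over $\gamma$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorems~\ref{th:conc} and~\ref{th:avg}]
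For $s\in\{\pm1\}^n$, let $\Dc^s$ have $i$th entry $Z_i$ if $s_i=1$ and $Z_i'$ otherwise. Put $F(s)=T(\Dc^s)$, a map that depends on $(\Dc_n,\Dc_n')$. For each $s$, the pair $(\Dc^s,\Dc^{-s})$ has the law of $(\Dc_n,\Dc_n')$. Since $N_1F$ is constant on the cube and $N_uF\to F$ as $u\to0$,
\begin{equation}\label{eq:sym}
\E\|\hat\mu_{\Dc_n}-\hat\mu_{\Dc_n'}\|_\infty^2\le4\,\E\|F-N_1F\|_*^2,\qquad\|F-N_1F\|_*\le\sum_{j\ge0}\|N_{2^{-j-1}}F-N_{2^{-j}}F\|_*.
\end{equation}

Under Assumption~\ref{as:stab}, $\|\nabla_iF(s)\|_\infty\le c$, so Lemma~\ref{lem:dyadic} applies with $v=c\sqrt n$. The flips defining $N_u$ and $N_{u/2}$ can also be coupled so that they differ in $nu/4$ coordinates on average. This gives $\|N_{u/2}F-N_uF\|_*\le cnu/4$. The $j$th term in \eqref{eq:sym} is therefore at most $48w_j$, which proves the second inequality of Theorem~\ref{th:conc}. The first is Jensen's inequality.

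For Theorem~\ref{th:avg}, the same equality of laws gives $\E v(F)^2\le V^2$. Since $d$ is nonincreasing, $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Lemma~\ref{lem:dyadic} with $v=\max\{V,v(F)\}$ thus yields
\[
\|F-N_1F\|_*\le48\max\{1,v(F)/V\}\sum_{j\ge0}\omega(2^{-j/2}V).
\]
The maximum has second moment at most $2$, and $96\sqrt2<136$.
\end{IEEEproof}

\section{Proof for Jackknife+, CV+ and Full-Conformal}
The passage from concentration to coverage follows the scheme of \cite{px2024,lei2018}.

\smallskip
\begin{lemma}\label{lem:sand}
Suppose that every fit used by one of the three methods is within $r$ of a function $f$ in the sup norm. Let $\hat q=\hat q_\alpha(|Y_i-f(X_i)|)$. Then, for all $x$,
\[
\{y\in\Yc:|y-f(x)|\le\hat q-2r\}\subseteq\hat C_\alpha(x)\subseteq\{y\in\Yc:|y-f(x)|\le\hat q+2r\}.
\]
\end{lemma}
\begin{IEEEproof}
If $\hat q=\infty$, all three sets equal $\Yc$. Otherwise, note that an order statistic moves by no more than the largest change in its arguments. For jackknife+ and CV+, each $R_i\pm\hat\mu^{-i}(x)$ is within $2r$ of $|Y_i-f(X_i)|\pm f(x)$. The endpoints are therefore within $2r$ of $f(x)\pm\hat q$. For full-conformal, replacing $\hat\mu^{x,y}$ by $f$ moves each side of the defining inequality by at most $r$.
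\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:cov}]
Replacing one point changes $\|\hat\mu_{\Dc_n}-\bar\mu_n\|_\infty$ by at most $c$. By Theorem~\ref{th:conc} and McDiarmid's inequality~\cite{blm2013}, with probability at least $1-\eps$,
\begin{equation}\label{eq:tail}
\|\hat\mu_{\Dc_n}-\bar\mu_n\|_\infty\le96\Psi+c\sqrt{(n/2)\log(1/\eps)}.
\end{equation}
Each $\hat\mu^{-i}$ and $\hat\mu^{x,y}$ is within $c/2\le\Psi$ of $\hat\mu_{\Dc_n}$. So Lemma~\ref{lem:sand} applies with $f=\bar\mu_n$ and the stated $r$.

Let $\hat G$ be the empirical distribution function of the i.i.d.\ variables $|Y_i-\bar\mu_n(X_i)|$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart1990}, $\|\hat G-G\|_\infty\le\eta-2/n$ with probability at least $1-\delta$. The rank defining $\hat q$ lies between $(1-\alpha)n$ and $(1-\alpha)n+2$. On this event, therefore,
\[
Q(1-\alpha-\eta)\le\hat q\le Q(1-\alpha+\eta)\qquad\text{for all }\alpha,
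\]
which proves the inclusions. Under Assumption~\ref{as:dens}, changing $z$ by $2r$ changes $\P(Y\in B(x,z)\mid X=x)$ by at most $4Lr$. This proves the bounds on $P_e(\Dc_n,x)$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:cv}]
Let $f_l$ be the fit without fold $l$. For fixed $c$ and $d$, the quantity $\Psi$ is nondecreasing in the sample size. As in \eqref{eq:tail}, with probability at least $1-\eps/2$,
\[
\|f_1-\bar\mu_{n-m}\|_\infty\le96\Psi+c\sqrt{n\log(2/\eps)}.
\]
For $l\ne1$, condition on the data outside folds $1$ and $l$. By the symmetry of $T$, the fits $f_1$ and $f_l$ are then values of one map at two independent samples of size $m$. Theorem~\ref{th:conc} bounds the conditional mean of $\|f_l-f_1\|_\infty$ by $96\Psi$. McDiarmid's inequality in these $2m$ variables gives
\[
\|f_l-f_1\|_\infty\le96\Psi+c\sqrt{m\log(2K/\eps)}
\]
with probability at least $1-\eps/(2K)$. Since $K\le2^{K-1}$, we have $m\log(2K/\eps)\le n\log(2/\eps)$. A union bound puts every $f_l$ within $r$ of $\bar\mu_{n-m}$ with probability at least $1-\eps$. The rest is as in the proof of Theorem~\ref{th:cov}.
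\end{IEEEproof}

\section{Proof for the Lower Bounds}
The construction uses logarithms of distances. They can vary over a wide range while shattering few points.

\smallskip
\begin{lemma}\label{lem:log}
For $a,h>0$, let $\Mc$ consist of the functions $\mu_b(z)=h\log(1+\|z-b\|_2^2/a)$ on $\Real^p$, with $b\in\Real^p$. Then
\[
\fat_\gamma(\Mc)\le\min\{p+1,\ 1+25h^2/\gamma^2\}.
\]
\end{lemma}
\begin{IEEEproof}
The functions $\|z-b\|_2^2-\|z\|_2^2$ lie in a vector space of dimension $p+1$, so their pseudo-dimension is at most $p+1$~\cite{ab1999}. Adding a fixed function and composing with an increasing map do not raise it. This gives the first bound.

For the second, suppose that $z_1,\dots,z_k$ are $\gamma$-shattered, and put $g=\gamma/h$. Then there are $t_j>0$ and points $b_\sigma$ such that $(a+\|z_j-b_\sigma\|_2^2)/t_j$ is at least $e^g$ when $\sigma_j=1$ and at most $e^{-g}$ when $\sigma_j=-1$. Equivalently,
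\begin{equation}\label{eq:sh}
\sigma_j\Big(\frac{a+\|z_j-b_\sigma\|_2^2}{t_j}-\cosh g\Big)\ge\sinh g.
\end{equation}
Relabel so that $t_1$ is the smallest $t_j$, and translate so that $z_1=0$. If $\sigma_1=-1$, then $\|b_\sigma\|_2^2\le t_1$. The pattern with all signs negative shows that $\|z_j\|_2\le\sqrt{t_1}+\sqrt{t_j}\le2\sqrt{t_j}$.

Fix $\sigma_1=-1$, sum \eqref{eq:sh} over $j\ge2$, and average over the other signs. The terms not involving $b_\sigma$ have mean zero. Since $\sinh g\ge g$, the Cauchy--Schwarz inequality gives
\[
(k-1)g\le t_1\,\E\Big|\sum_{j\ge2}\frac{\sigma_j}{t_j}\Big|+2\sqrt{t_1}\;\E\Big\|\sum_{j\ge2}\frac{\sigma_jz_j}{t_j}\Big\|_2\le\sqrt{k-1}+4\sqrt{k-1}.
\]
Hence $k\le1+25/g^2$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:low}(a)]
Choose $j$ with $\Lambda=(j+1)w_j$. Put $w=w_j$, $t=c\sqrt{n2^{-j}}$ and $A=w^2/t^2$. By the definition of $w_j$,
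\begin{equation}\label{eq:A}
A\le n,\qquad A\le d(t),\qquad w^2/\gamma^2\le d(\gamma)\quad\text{for all }\gamma\ge t.
\end{equation}

\emph{Case $A<2$.} Here $\Lambda\le\sqrt2\,(j+1)2^{-j/2}c\sqrt n\le3c\sqrt n$. Let $X$ be a fair sign, and let $T$ return the constant function $(c/2)\sum_iX_i$. Constant functions shatter at most one point, so both assumptions hold. The expected deviation is at least $c\sqrt{n/8}\ge\Lambda/400$.

\emph{Case $A\ge2$.} Put
\[
p=\lfloor A\rfloor-1\ge A/3,\qquad h=\frac w8,\qquad a=\frac wc\sqrt{\frac pn}.
\]
Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$, and let $\Gamma=\operatorname{clip}(\sqrt{p/n}\;\mathbb Z^p)$, a finite set. Take $X=(X',X'')$ uniform on $\Xc=\Gamma\times\{\pm e_1,\dots,\pm e_p\}$. On a sample of any size, with $n$ held fixed in the formula, let $T$ return
\[
(x',x'')\mapsto\mu_{\hat b}(x'),\qquad\hat b=\operatorname{clip}\Big(\sqrt{p/n}\,\sum_iX_i''\Big)\in\Gamma,
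\]
with $\mu_b$ as in Lemma~\ref{lem:log}. This algorithm is symmetric.

Deleting a point changes one coordinate of $\hat b$ by at most $\sqrt{p/n}$. It therefore changes $\|x'-\hat b\|_2^2$ by at most $4\sqrt{p/n}$, and the output by at most $4h\sqrt{p/n}/a=c/2$. So Assumption~\ref{as:stab} holds.

We check Assumption~\ref{as:fat} using Lemma~\ref{lem:log} and \eqref{eq:A}. For $\gamma<t$, we have $\fat_\gamma\le p+1\le A\le d(\gamma)$. For $\gamma\ge t$, we have $\fat_\gamma\le1+d(\gamma)/2$. This is at most $d(\gamma)$ if $d(\gamma)\ge2$. Otherwise it forces the integer $\fat_\gamma$ to be at most $1\le d(\gamma)$.

It remains to bound $\bar\mu_n$ from below. A coordinate $\chi$ of $\sqrt{p/n}\sum_{i\le n}X_i''$ is symmetric, with $\E\chi^2=1$ and $\E\chi^4\le3+p/n\le4$. Since $\min\{y,1\}\ge y/2-y^2/16$ for $y\ge0$, we get $\E\min\{\chi^2,1\}\ge1/4$. As $\E\hat b=0$, every $x'\in\Gamma$ satisfies
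\[
\E\|x'-\hat b\|_2^2\ge\E\|\hat b\|_2^2\ge p/4,\qquad\|x'-\hat b\|_2^2\le4p.
\]
By concavity, $\log(1+y/a)\ge\frac y{4p}\log(1+4p/a)$ for $y\in[0,4p]$. Also $4p/a=4\sqrt{2^jp/A}\ge2^{(j+1)/2}$. Thus, for every $x$,
\[
\bar\mu_n(x)\ge\frac h{16}\log\Big(1+\frac{4p}a\Big)\ge\frac w{128}\cdot\frac{(j+1)\log2}2\ge\frac\Lambda{400}.
\]
On the other hand, the fit vanishes at $x^*=(\hat b,e_1)\in\Xc$. For every sample, therefore,
\begin{equation}\label{eq:dip}
\hat\mu_{\Dc_n}(x^*)-\bar\mu_n(x^*)\le-\Lambda/400.
\end{equation}
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:low}(b)]
If $A\ge2$, use the algorithm above. If $A<2$, use $T\equiv0$ and recall that $\Lambda\le3c\sqrt n$. By \eqref{eq:dip}, in either case every sample has an input $x^*$ with
\begin{equation}\label{eq:dip2}
\hat\mu_{\Dc_n}(x^*)-\bar\mu_n(x^*)\le-\Lambda/400+c\sqrt n.
\end{equation}
The algorithm ignores the responses. We may therefore take $\Yc=\Real$ and define $Y=\bar\mu_n(X)+U$, with $U$ uniform on $[0,1]$ and independent of $X$. Then $L=1$, and the deterministic band of each level has exactly that level at every $x$.

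Let $\Delta_i=\hat\mu_{\Dc_n}(X_i)-\bar\mu_n(X_i)$, a function of the covariates. The fit on $\Dc_n^{(i)}$ is within $c$ of $\hat\mu_{\Dc_n}$ and is independent of $X_i$. By bounded differences, its variance at each input is at most $nc^2/4$~\cite{blm2013}. Hence $\E|\Delta_i|\le c+c\sqrt n/2\le\frac32c\sqrt n$. By Markov's inequality, $\frac1n\sum_i|\Delta_i|\le12c\sqrt n$ with probability at least $7/8$.

Put $z=1-\alpha+4/\sqrt n+12c\sqrt n$, which is at most $1$ because $\nu\le\alpha$. Given the covariates, the residuals $|Y_i-\hat\mu_{\Dc_n}(X_i)|=|U_i-\Delta_i|$ are independent. The $i$th is at most $z$ with conditional probability at least $z-|\Delta_i|$. By Hoeffding's inequality, with overall probability at least $7/8-e^{-8}\ge3/4$, the fraction of residuals not exceeding $z$ is at least
\[
z-12c\sqrt n-2/\sqrt n\ge1-\alpha+2/n.
\]
On this event, $\hat q_\alpha(|Y_i-\hat\mu_{\Dc_n}(X_i)|)\le z$.

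Now apply Lemma~\ref{lem:sand} with $f=\hat\mu_{\Dc_n}$ and $r=c/2$. For both methods, every point of $\hat C_\alpha(x^*)$ is at most $\hat\mu_{\Dc_n}(x^*)+z+c$. By \eqref{eq:dip2}, a test response at $x^*$ is covered only if
\[
U\le z+c+c\sqrt n-\Lambda/400\le1-\alpha+\nu-\Lambda/400.
\]
Hence $P_e(\Dc_n,x^*)\ge\min\{1,\alpha+\Lambda/400-\nu\}$.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:thr}]
If the lower limit is zero, then $\omega(t)\to0$ as $t\to0$. Each $w_j$ then tends to zero as $n\to\infty$ and is bounded by $c_02^{-j}$. So $\Psi\to0$ by dominated convergence, and Theorem~\ref{th:conc} gives $\mathcal E_n\to0$.

If the lower limit is positive, then $\omega_0:=\inf_{\gamma>0}\gamma\sqrt{d(\gamma)}>0$, because $d\ge1$. Hence $\Lambda\ge w_0\ge\min\{c_0,\omega_0\}$ for all $n$, and Theorem~\ref{th:low}(a) bounds $\mathcal E_n$ away from zero.
\end{IEEEproof}

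\end{document}
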